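# The Cost of the Step Box in Successive Linear Programming: Sharp Bounds for Monotone Step Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Successive linear programming (SLP) confines each step to a box, whose size Zhang's algorithm controls by a ratio test. We determine how much can be gained by controlling the size differently, when every step goes to an optimal vertex, ties are broken in a fixed way, and the objective must decrease. Consider unconstrained problems in $n\ge5$ variables with initial gap at most $D$, whose gradient and Hessian have Euclidean Lipschitz constants $L$ and $K$. If $LD\ge 8\varepsilon^2$, the best deterministic rule using information along the search rays needs, in the worst case and up to absolute constants,

$$\min\left\{\frac{nLD}{\varepsilon^2},\ \frac{n^{1/2}LD}{\varepsilon^2}+\frac{n^{3/4}K^{1/2}D}{\varepsilon^{3/2}}\right\}$$

steps to bring the Euclidean norm of the gradient below $\varepsilon$. A rule that uses none of these constants attains the bound. On strictly convex quadratics its worst case is better than that of the ratio test by a factor of order $\sqrt n$, and even a rule that knows the whole problem can gain no more. With linear equality constraints the gain disappears, and the ratio test is already optimal in order.

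## KEY WORDS

Successive linear programming; step bound; sign gradient descent; over-relaxation; worst-case complexity; lower bounds

## §1 Introduction

We study successive linear programming on the problem

$$\min\ f(x)\qquad \text{s.t.}\quad Ax=0,\quad x\in R^n. \tag{1.1}$$

The constraints may be absent. We write $|\cdot|$ for the Euclidean norm, $xy$ for the scalar product, and $g(x)$ for the projection of $\nabla f(x)$ on the null space of $A$. A problem with feasible starting point $x^{(0)}$ belongs to the class $\mathcal F(L,K,D)$ if

- $\nabla f$ is $L$-Lipschitz;
- $\nabla^2 f$ is $K$-Lipschitz, where $K=\infty$ means that no Hessian is required;
- $f(x^{(0)})$ exceeds the infimum in (1.1) by at most $D$.

At a feasible point $x$, SLP takes a step bound $\alpha>0$ and solves

$$\min\ \nabla f(x)d\qquad\text{s.t.}\quad \|d\|_\infty\le\alpha,\quad Ad=0. \tag{1.2}$$

We assume that an optimal vertex is returned. Without constraints we take $d=-\alpha s$, where $s=\operatorname{sgn}\nabla f(x)$ componentwise and $\operatorname{sgn}0=1$.

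The method is due to Griffith and Stewart [1]. Zhang [2] analysed a version for general nonlinear programs that combines an exact penalty function with a ratio test for $\alpha$. He proved that it has a stationary limit point if the initial level set is bounded; see also [3], and [4] for superlinear convergence under further assumptions. On (1.1) his penalty function is $f$ and his subproblem is (1.2). The box is chosen in [2] because it makes the subproblem a linear program. We ask what this choice costs, and how much of the cost another way of choosing $\alpha$ could remove.

Cartis, Gould and Toint [5] proved an $O(\varepsilon^{-2})$ bound for trust region methods of this kind. With the box, the usual argument gives $O(nLD/\varepsilon^2)$. On a strictly convex quadratic with condition number $\kappa$, it gives $O(\kappa n)$ steps per halving of the gap. The analyses of steepest descent in general norms and of sign descent [6], [7], [8] give the same factor $n$ in terms of Euclidean constants, and we know of no better general bound. The lower bounds of [9], [10] do not exhibit this factor, which gradient descent does not pay. Those of [11], [12] concern other problem classes or oracles.

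A *monotone run* is a sequence $x^{(k+1)}=x^{(k)}+d^{(k)}$ in which $d^{(k)}$ solves (1.2) as above for some $\alpha>0$, and $f(x^{(k+1)})<f(x^{(k)})$. Rejected trials are not counted. Let $N$ be the first $k$ with $|g(x^{(k)})|<\varepsilon$.

For unconstrained problems, a *ray rule* is a deterministic way of producing a monotone run from the following information. To choose step $k$, it may use $x^{(0)},L,K,D,\varepsilon$ and the values of $f$ and $\nabla f$ on the entire rays

$$\{x^{(j)}-\alpha s^{(j)}:\alpha\ge0\},\qquad j\le k.$$

Zhang's rule and the Armijo, Wolfe and exact line searches use only such information. Put

$$N^*\triangleq\min\left\{\frac{nLD}{\varepsilon^2},\ \frac{n^{1/2}LD}{\varepsilon^2}+\frac{n^{3/4}K^{1/2}D}{\varepsilon^{3/2}}\right\}. \tag{1.3}$$

For $n\ge5$ and $LD\ge8\varepsilon^2$ we prove the following.

1. With any fixed parameters, Zhang's rule can need order $nLD/\varepsilon^2$ steps, even on unconstrained convex quadratics (Theorem 4.2).
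2. Without constraints, a new ray rule always has $N\le34N^*$ (Theorem 4.4). Every ray rule has $N\ge cN^*$ on some problem, with an absolute constant $c>0$ (Theorem 5.4).
3. On unconstrained quadratics with $\kappa\ge2$, the best worst-case number of steps per halving has order $\kappa\sqrt n$. The lower bound holds for all monotone runs, however they are chosen (Corollary 4.5 and Theorem 5.1).
4. With $n-2$ linear equations, all monotone runs can be forced to take order $\kappa n$ steps per halving, so Zhang's rule is optimal in order (Proposition 4.1 and Theorem 5.2).

With the other data fixed, the unconstrained cost of the box thus grows like $n^{1/2}$ if $K=0$, like $n^{3/4}$ if $0<K<\infty$, and like $n$ if $K=\infty$. We make no claim about nonmonotone methods, separate step bounds for different variables, or rules that choose among tied solutions of (1.2).

Several ingredients have precedents. The new rule over-relaxes, as do Young's method [13] and relaxed steepest descent [14]. A square-root gain from repeated reflections also occurs in Grover's search [15]. Our Proposition 2.2 is related to the energy argument for synchronous threshold networks [16], and its trapezoidal estimate is used for another purpose in [17]. Lemma 5.3 is a resisting oracle argument in the sense of [18].

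Section 2 collects facts about the subproblem, §3 states the two algorithms, §4 bounds their complexity, and §5 proves the lower bounds for general rules.

## §2 Some Results on the Linear Subproblem

In the first two propositions there are no constraints. Fix $x$ with $g=g(x)\ne0$, let $s=\operatorname{sgn}g$, and set

$$\chi(x)\triangleq\|g(x)\|_1,\qquad \varphi(\alpha)\triangleq\frac{f(x)-f(x-\alpha s)}{\alpha}.$$

The decrease predicted by (1.2) is $\alpha\chi(x)$, and the actual decrease is $\alpha\varphi(\alpha)$. Since $|s|=\sqrt n$, Taylor's theorem gives the following.

**Proposition 2.1** We have $|\varphi(\alpha)-\chi(x)|\le nL\alpha/2$. If $K<\infty$ and $b=\frac12 s\nabla^2f(x)s$, then

$$\varphi(\alpha)=\chi(x)-b\alpha+e(\alpha),\qquad |e(\alpha)|\le \tfrac16Kn^{3/2}\alpha^2. \tag{2.1}$$

The next inequality uses the shape of the box. It shows that a short step which hardly changes $f$ raises $\chi$ by nearly $2|g|$.

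**Proposition 2.2** If $K<\infty$, then for every $\alpha>0$,

$$\chi(x-\alpha s)\ \ge\ \chi(x)+2|g|-2\varphi(\alpha)-2L\sqrt n\,\alpha-\tfrac16Kn^{3/2}\alpha^2. \tag{2.2}$$

**Proof** Let $g^+=g(x-\alpha s)$ and $U=\{i:s_ig_i^+>0\}$. Let $g_U^+$ agree with $g^+$ on $U$ and vanish elsewhere. Then

$$\|g^+\|_1+sg^+=2\|g_U^+\|_1\ge2|g_U^+|. \tag{2.3}$$

For $i\notin U$ we have $s_ig_i^+\le0\le s_ig_i$, and so $|g_i|\le|g_i^+-g_i|$. Hence $|g_i|\le|(g_U^+)_i|+|g_i^+-g_i|$ for every $i$, and

$$|g_U^+|\ge|g|-|g^+-g|\ge|g|-L\sqrt n\,\alpha. \tag{2.4}$$

The number $\varphi(\alpha)$ is the mean of $\tau\mapsto s\nabla f(x-\tau s)$ over $[0,\alpha]$. The derivative of this function is $Kn^{3/2}$-Lipschitz. The error bound for the trapezoidal rule therefore gives

$$\left|\varphi(\alpha)-\tfrac12\big(\chi(x)+sg^+\big)\right|\le\tfrac1{12}Kn^{3/2}\alpha^2.$$

Eliminating $sg^+$ from (2.3) and using (2.4) gives (2.2). ∎

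We shall state the quadratic examples in normalized form, and transfer them to $\mathcal F(L,0,D)$ by scaling.

**Proposition 2.3** Let $LD\ge8\varepsilon^2$, and put

$$\kappa=\frac{LD}{4\varepsilon^2},\qquad \mu=\frac{4\varepsilon^2}{D},\qquad \lambda=\frac{D}{2\varepsilon}.$$

Let $f$ be a quadratic form whose Hessian has eigenvalues in $[1,\kappa]$, and let $f(x^{(0)})\le1$. Then the problem with objective $\mu f$, the same constraints and starting point $\lambda x^{(0)}$ belongs to $\mathcal F(L,0,D)$. Its monotone runs are the original ones multiplied by $\lambda$, with the same ratios of actual to predicted decrease. For feasible $x$ with $|x|\ge1/2$, its projected gradient at $\lambda x$ has norm at least $\varepsilon$.

**Proof** We have $\mu\kappa=L$, $\mu\lambda^2=D$ and $\mu\lambda=2\varepsilon$. For feasible $x$, the inequality $g(x)x=2f(x)\ge|x|^2$ gives $|g(x)|\ge|x|$. The assertions follow by homogeneity. ∎

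## §3 Two Successive Linear Programming Algorithms

On (1.1), the algorithm of [2] takes the following form.

**Algorithm Z**

1° Choose a feasible $x$, and constants $\alpha_1>0$, $0<\rho_1<\rho_2<1$ and $\gamma>1$. Set $j=1$.

2° Stop if $g(x)=0$. Otherwise solve (1.2) with $\alpha=\alpha_j$, and compute
$$\sigma_j=\frac{f(x)-f(x+d)}{-\nabla f(x)d}.$$

3° If $\sigma_j>0$, replace $x$ by $x+d$.

4° Let $\alpha_{j+1}$ be $\alpha_j/\gamma$ if $\sigma_j<\rho_1$, be $\gamma\alpha_j$ if $\sigma_j>\rho_2$, and be $\alpha_j$ otherwise. Increase $j$ and return to 2°.

We call trial $j$ *successful* if $\sigma_j\ge\rho_1$.

The new algorithm is for unconstrained problems. It prefers a step that almost returns to the current level of $f$, provided that this step increases $\chi$ enough.

**Algorithm R**

1° At the current point $x$, stop if $g=0$. Otherwise form $s$, $\chi=\chi(x)$ and $\varphi$ as in §2.

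2° By doubling or halving the previous $\bar\alpha$ (initially any positive number), find $\bar\alpha$ with
$$\varphi(\bar\alpha)\ge\chi/2>\varphi(2\bar\alpha).$$

3° Compute
$$\hat\alpha=2\bar\alpha\,\frac{\chi-|g|/8}{\chi-\varphi(2\bar\alpha)}.$$

4° If
$$f(x-\hat\alpha s)<f(x)\quad\text{and}\quad\chi(x-\hat\alpha s)\ge\chi+|g|, \tag{3.1}$$
move to $x-\hat\alpha s$; we call this a *reflection*. Otherwise move to $x-\bar\alpha s$; we call this an *ordinary step*. Return to 1°.

Step 2° terminates because $\varphi(0+)=\chi$ and $\varphi(\alpha)\le D/\alpha$. These facts and Proposition 2.1 give

$$\frac{\chi}{2nL}<\bar\alpha\le\frac{2D}{\chi},\qquad 0<\hat\alpha<4\bar\alpha. \tag{3.2}$$

Algorithm R is a ray rule. Each step uses one linear program and at most two new gradients. By (3.2), each step after the first uses $O(1+\log(nLD/\varepsilon^2))$ function values until $|g|<\varepsilon$.

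## §4 Complexity of the Two Algorithms

The upper bound for Algorithm Z is standard (compare [5]). We include it to display the dependence on $n$.

**Proposition 4.1** Let $c_0=2(1-\rho_1)/\gamma$, and let $\varepsilon_j$ be the least value of $|g|$ at the base points of the first $j$ trials of Algorithm Z. Suppose that $\alpha_1\ge c_0\varepsilon_1/(nL)$. Then a successful trial $j$ lowers $f$ by at least $\rho_1c_0\varepsilon_j^2/(nL)$. Among the first $j$ trials, the unsuccessful ones outnumber the successful ones by at most $\log_\gamma\big(\alpha_1nL/(c_0\varepsilon_j)\big)$.

**Proof** The vector $-\alpha g/|g|$ is feasible in (1.2), so the predicted decrease is at least $\alpha|g|$. It differs from the actual decrease by at most $nL\alpha^2/2$. An unsuccessful trial therefore has $\alpha>\gamma c_0|g|/(nL)$. By induction, both $\alpha_j$ and $\alpha_{j+1}$ are at least $c_0\varepsilon_j/(nL)$. This gives the first assertion. The second follows because a failure divides $\alpha$ by $\gamma$, while a success multiplies it by at most $\gamma$. ∎

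Apart from the logarithmic term, this gives $N=O(nLD/\varepsilon^2)$. For a quadratic with Hessian eigenvalues in $[L/\kappa,L]$, the number $\varepsilon_j^2$ is at least $2L/\kappa$ times the current gap. Each success then multiplies the gap by at most $1-2\rho_1c_0/(\kappa n)$.

The factor $n$ is really present.

**Theorem 4.2** Let $n\ge2$, $\kappa\ge1$, $x=(t,z)\in R\times R^{n-1}$ and $f=\frac12(t^2+\kappa|z|^2)$, without constraints. Start Algorithm Z at any point with $t\ge1$ and $f\le1$, with any $\alpha_1$. To reach $t<1/2$ it needs more than

$$\frac{1-\gamma^{-2}}{32+8\gamma^2/\rho_1}\,\kappa(n-1)$$

accepted steps. Consequently, for fixed $\rho_1,\gamma$ and $LD\ge8\varepsilon^2$, its worst case on $\mathcal F(L,0,D)$ is $\Omega(nLD/\varepsilon^2)$.

**Proof** Put $b=\frac12(1+\kappa(n-1))$. Every trial step satisfies $f(d)=b\alpha^2$, and its actual decrease is $\alpha\chi-b\alpha^2$. A successful trial has $\alpha\chi>b\alpha^2$, so it lowers $f$ by at least $\rho_1b\alpha^2$. The sum of $\alpha_j^2$ over successful trials is thus at most $1/(\rho_1b)$.

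Since $\sqrt f$ is a norm and $f\le1$ at all iterates, every accepted step satisfies

$$b\alpha^2\le4. \tag{4.1}$$

Let $\Sigma$ be any finite partial sum of the $\alpha_j^2$ that begins at the first accepted trial. The update in 4° gives

$$\Sigma\le\frac4b+\gamma^{-2}\Sigma+\frac{\gamma^2}{\rho_1b}.$$

Suppose that $k$ accepted steps bring $t$ below $1/2$. Their step bounds add up to more than $1/2$, so the Cauchy inequality gives $k\Sigma>1/4$ for a sum $\Sigma$ that includes them. This proves the stated bound. The last assertion follows from Proposition 2.3. ∎

We now turn to Algorithm R.

**Lemma 4.3** Let $K<\infty$. If $L\sqrt n\,\bar\alpha\le|g|/16$ and $Kn^{3/2}\bar\alpha^2\le|g|/64$, then the test (3.1) is passed.

**Proof** By (2.1), the affine function equal to $\chi$ at $0$ and to $\varphi(2\bar\alpha)$ at $2\bar\alpha$ is

$$\alpha\mapsto\chi-b\alpha+\frac{\alpha}{2\bar\alpha}e(2\bar\alpha).$$

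By 3°, its value at $\hat\alpha$ is $|g|/8$. As $\hat\alpha<4\bar\alpha$,

$$\big|\varphi(\hat\alpha)-|g|/8\big|\le|e(\hat\alpha)|+2|e(2\bar\alpha)|\le4Kn^{3/2}\bar\alpha^2\le|g|/16.$$

Thus $0<\varphi(\hat\alpha)\le3|g|/16$, and $f$ decreases. Proposition 2.2 now gives

$$\chi(x-\hat\alpha s)-\chi\ge\left(2-\tfrac38-\tfrac12-\tfrac1{24}\right)|g|>|g|.\qquad∎$$

**Theorem 4.4** On every unconstrained problem in $\mathcal F(L,K,D)$, with $0\le K\le\infty$, and for every $\varepsilon>0$, Algorithm R has $N\le34N^*$.

**Proof** Consider a finite initial sequence of steps, all taken from points with $|g|\ge\varepsilon$. At an ordinary step the test (3.1) has failed. By (3.2) and Lemma 4.3,

$$\frac1{\bar\alpha}\le\min\left\{\frac{2nL}{\varepsilon},\ \frac{16L\sqrt n}{\varepsilon}+\frac{8n^{3/4}K^{1/2}}{\varepsilon^{1/2}}\right\}\le\frac{16\varepsilon N^*}{D}. \tag{4.2}$$

Cut the sequence after each ordinary step. At the start of a block we have $\chi\ge|g|\ge\varepsilon$, and each reflection raises $\chi$ by at least $\varepsilon$. The $j$-th step of a block is therefore taken from a point with $\chi\ge j\varepsilon$.

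If a block of $j$ steps ends with an ordinary step, then by (4.2) this step lowers $f$ by at least

$$\frac{\bar\alpha\chi}{2}\ge\frac{jD}{32N^*}.$$

All such blocks together contain at most $32N^*$ steps.

There may remain a last block of $j$ reflections. Every iterate satisfies $|g|^2\le2LD$, since a gradient step would lower $f$ by at least $|g|^2/(2L)$. At the base point of the last reflection,

$$j\varepsilon\le\chi\le\sqrt n\,|g|\le\sqrt n\,|g|^2/\varepsilon\le2\sqrt n\,LD/\varepsilon.$$

Hence $j\le2N^*$. ∎

**Corollary 4.5** On an unconstrained strictly convex quadratic with condition number $\kappa$, Algorithm R halves the gap within $34\kappa\sqrt n$ steps from any iterate.

**Proof** Let $\mu$ be the least eigenvalue of the Hessian and $D$ the current gap. Apply Theorem 4.4 with $K=0$ and $\varepsilon^2=\mu D$. At a point with $|g|<\varepsilon$, the gap is at most $|g|^2/(2\mu)<D/2$. ∎

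## §5 Lower Bounds for General Step Rules

Inequality (4.1) holds for every monotone run and every choice of vertex. It already shows that order $\sqrt{\kappa n}$ steps are needed from an open set of starting points. To obtain the sharp order, we couple $t$ with the other variables. We write $a_+=\max(a,0)$ and use $0^0=1$.

**Theorem 5.1** Let $n\ge5$ and $\kappa\ge2$. There are a quadratic form $f$ with extreme Hessian eigenvalues $1$ and $\kappa$, and a point with $f(x^{(0)})=1$, such that every unconstrained monotone run satisfies

$$\sqrt{2f(x^{(k)})}\ \ge\ |x^{(k)}|\ \ge\ \left(1-\frac{128}{\kappa\sqrt{n-1}}\right)_+^k,\qquad k\ge0.$$

**Proof** Write $x=(t,z)\in R\times R^{n-1}$. Put $r=\sqrt{n-1}\ge2$, $w=r^{-1}\sum z_i$ and $\nu=(\kappa-1)/2$, and let

$$f(x)=\tfrac12|x|^2+\tfrac\nu2(t+w)^2.$$

The Hessian has eigenvalues $1$ and $1+2\nu=\kappa$.

On the plane where all $z_i$ are equal, $|x|^2=t^2+w^2$. The gradient there has components $g_t$ and $g_w/r,\dots,g_w/r$, where

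$$g_t=t+\nu(t+w),\qquad g_w=w+\nu(t+w).$$

A step preserves this plane and subtracts $\alpha(\operatorname{sgn}g_t,\ r\operatorname{sgn}g_w)$ from $(t,w)$. We start in the plane at $(t,w)=(1,-1)$, and follow the quantity

$$u\triangleq t-w/r=\tfrac12(1+r^{-1})(t-w)+\tfrac12(1-r^{-1})(t+w).$$

If the two signs agree, the step does not change $u$.

If they differ, it changes $u$ by $\pm2\alpha$. In this case $g_tg_w\le0$, so

$$|g_t|+|g_w|=|g_t-g_w|=|t-w|,\qquad \kappa|t+w|=|g_t+g_w|\le|t-w|.$$

Since $\kappa\ge2$, it follows that $|u|\ge|t-w|/4$. Hence $\chi=|g_t|+r|g_w|\le4r|u|$. Also,

$$s\nabla^2f\,s=n+\nu(r-1)^2\ge r^2(1+\nu/4)\ge\kappa r^2/8.$$

A decrease of $f$ requires $\alpha<2\chi/(s\nabla^2f\,s)\le64|u|/(\kappa r)$.

Thus every step multiplies $|u|$ by at least $(1-128/(\kappa r))_+$. Initially $u=1+r^{-1}$, and always $|u|\le(1+r^{-1})|x|$. This proves the theorem. ∎

With linear equations, the feasible set of (1.2) is a section of the box, to which Proposition 2.2 does not apply. The full factor $n$ then returns.

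**Theorem 5.2** Let $n\ge3$, $\kappa\ge1$ and $x=(t,v,z)\in R\times R\times R^{n-2}$. Consider

$$\min\ \tfrac12(t^2+v^2+\kappa|z|^2)\qquad\text{s.t.}\quad z_i=\tfrac14(3t+v),\quad i=1,\dots,n-2.$$

From $x^{(0)}=(1,-3,0)/\sqrt5$, where $f=1$, every monotone run satisfies

$$\sqrt{2f(x^{(k)})}\ \ge\ |x^{(k)}|\ \ge\ \left(1-\frac{40}{\kappa(n-2)}\right)_+^k,$$

whichever optimal vertices are chosen. Consequently, if $LD\ge8\varepsilon^2$, there is a constrained problem in $\mathcal F(L,0,D)$ on which all monotone runs have $N>(n-2)LD/(320\varepsilon^2)$.

**Proof** Put $\ell=(3t+v)/4$, $u=t-v$ and $\nu=\kappa(n-2)$. On the feasible set, $f=\frac12(t^2+v^2+\nu\ell^2)$. Its partial derivatives in $t$ and $v$ are

$$g_t=(1+3\nu/4)\ell+u/4,\qquad g_v=(1+\nu/4)\ell-3u/4.$$

The step bounds on $z$ follow from those on $t$ and $v$. In these two coordinates the vertices of (1.2) are therefore $\pm\alpha(1,1)$ and $\pm\alpha(1,-1)$. The first pair leaves $u$ unchanged.

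A vertex of the second pair is optimal only if $g_tg_v\le0$. The identity

$$(1+\nu/4)g_t-(1+3\nu/4)g_v=(1+5\nu/8)u$$

then gives $|g_t|+|g_v|\le\frac52|u|$. The second derivative of $f$ along $(1,-1)$ is $2+\nu/4$. A decrease thus requires $\alpha<20|u|/\nu$, and $u$ changes by less than $40|u|/\nu$.

The first assertion follows because $|x|\ge|u|/\sqrt2$, and initially $u=4/\sqrt5>\sqrt2$. By Bernoulli's inequality, $|x^{(k)}|\ge1/2$ for $k\le\nu/80$. Proposition 2.3 gives the second assertion. ∎

It remains to prove that the term with $n^{3/4}$ is necessary. Reflections make the iterates swing across a valley with growing amplitude. Whenever the amplitude becomes large, we raise the part of the valley that has not yet been seen.

**Lemma 5.3** Let $n\ge5$, $LD\ge8\varepsilon^2$ and $0<K\le\infty$. For every ray rule there is an unconstrained $C^\infty$ problem in $\mathcal F(L,K,D)$ on which

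$$N\ge c'\min\left\{\frac{nLD}{\varepsilon^2},\ \frac{n^{3/4}K^{1/2}D}{\varepsilon^{3/2}}\right\},$$

where $c'>0$ is an absolute constant.

**Proof**

*(a) Ramps.* Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\Lambda=1+16\max\theta'$, so that $\Lambda\ge17$. In the $(w,y)$ plane, let $p=y+w$ and $q=y-w$. The *ramp with corner* $(w_0,y_0)$ is

$$H=\theta(q-q_0+1)\Big[1-\big(1-\theta(w-w_0-1)\big)\big(1-\theta(p-p_0-4)\big)\Big],$$

where $p_0,q_0$ are the values of $p,q$ at the corner. It takes values in $[0,1]$ and has three properties.

(i) If $q\le q_0-1$ or $p\le p_0+1$, then $H=0$. Indeed, $q\ge q_0-1$ and $p\le p_0+1$ imply $w\le w_0+1$, and then the bracket vanishes.

(ii) If $q\ge q_0$ and $p\ge p_0+5$, then $H=1$ and $\nabla H=0$.

(iii) On the line $q=q_0$,
$$H=\theta(w-w_0-1),\qquad \partial_wH=\theta'(w-w_0-1),\qquad \partial_yH=0.$$
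On this line $p-p_0=2(w-w_0)$, and the first factor of $H$ equals $1$ with zero gradient. For $w-w_0\le2$, the function $\theta(p-p_0-4)$ vanishes with its gradient. For $w-w_0\ge2$, the same is true of $1-\theta(w-w_0-1)$. This proves (iii).

We use functions

$$h(w,y)=\tfrac\Lambda2w^2+16\sum_iH_i(w,y) \tag{5.1}$$

with finitely many ramps, any two of whose corners differ by at least $6$ in both $p$ and $q$. By (i) and (ii), a ramp is locally constant outside the strips $q_0-1\le q\le q_0$ and $p_0+1\le p\le p_0+5$. Each point lies in the strips of at most two ramps. Hence the second and third derivatives of $h$ have norm at most an absolute constant $C$.

*(b) The objective.* Put

$$T=\frac{D}{2\varepsilon},\qquad \beta=\max\left\{\frac{32C\varepsilon}{nL},\ \Big(\frac{32C\varepsilon}{K}\Big)^{1/2}n^{-3/4}\right\}.$$

Let $t$ be the first coordinate of $x$. Divide the other coordinates into two blocks, each of size at least $n/4$, and denote their means by $\beta w$ and $\beta y$. With $\xi=t+\beta y$, define

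$$f(x)=\psi(\xi)+4\varepsilon\beta\,h(w,y),\qquad \psi(\xi)=\frac{\varepsilon}{2T}(\xi-2T)^2.$$

The linear map $x\mapsto(w,y)$ has norm at most $2/(\beta\sqrt n)$, and $|\nabla\xi|^2\le2$. Therefore

$$\|\nabla^2f\|\le\frac{4\varepsilon^2}{D}+\frac{16C\varepsilon}{\beta n}\le L,\qquad \|\nabla^3f\|\le\frac{32C\varepsilon}{\beta^2n^{3/2}}\le K.$$

We start at $x^{(0)}=0$, where all ramps will vanish. Then $f(0)=D$ and $f\ge0$, so the problem lies in $\mathcal F(L,K,D)$.

*(c) Placing the ramps.* Begin with no ramps and run the rule for $\lfloor T/(16\beta)\rfloor$ steps. Whenever a step leads from $w\ge0$ to $w\le-3$, add a ramp with corner at the new iterate, before showing the rule the next ray. We prove by induction that every iterate satisfies

$$0\le\xi\le T,\qquad |w|\le4,\qquad \partial_yh=0,\qquad \operatorname{sgn}\partial_wh=\operatorname{sgn}w. \tag{5.2}$$

At such an iterate, $-2\varepsilon\le\psi'(\xi)\le-\varepsilon$. A step with bound $\alpha$ raises $t$ by $\alpha$ and $y$ by $\alpha/\beta$. It moves $w$ by $\alpha/\beta$, to the right if $w<0$ and to the left if $w\ge0$. On a rightward ray, $q$ is constant and $p$ increases. On a leftward ray, $p$ is constant and $q$ increases.

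Call a maximal sequence of steps in one direction a *leg*. A leg ends at the first iterate where $\operatorname{sgn}w$ has changed.

The step that creates a corner raises $q$ by at least $6$. All rightward rays shown so far thus lie in $q\le q_0-6$, and all leftward rays shown so far lie in $p\le p_0$. By (i), the new ramp vanishes near all these rays. The earlier decisions of the rule are therefore unchanged.

The next leg runs along $q=q_0$. By (iii), the new ramp adds nothing to $\partial_yh$ there. It affects $\partial_wh$ only where $w\le-1$, and by less than $\Lambda$, so the sign is preserved. At the end of this leg $p\ge p_0+6$. By (ii), the ramp equals $1$ with zero gradient on all later legs. This proves the last two conditions of (5.2), and also the separation of corners required in (5.1).

*(d) The amplitude.* A step raises $\xi$ by $2\alpha$, so by convexity it lowers $\psi$ by at most $4\varepsilon\alpha$. Since $f$ decreases, $h$ rises by at most $\alpha/\beta$, which is the distance moved by $w$.

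Sum this over a complete leg that starts at $|w|=a$ and ends at $|w|=a'$. We obtain

$$\tfrac\Lambda2(a'^2-a^2)+16\iota\le a+a',$$

where $\iota=1$ if the leg starts at a corner, and $\iota=0$ otherwise. Dividing by $a+a'>0$ gives

$$a'\le a+2/\Lambda\ \text{ always},\qquad a'\le a-2/\Lambda\ \text{ if }\iota=1\text{ and }a+a'\le8. \tag{5.3}$$

We claim that every rightward leg starts with $a\le3+4/\Lambda$. The first one starts with $a\le2/\Lambda$. If one starts with $a<3$, then by (5.3) the next starts with amplitude at most $3+4/\Lambda$. If one starts with $3\le a\le3+4/\Lambda$, then it starts at a corner, and $a+a'\le8$. It loses at least $2/\Lambda$, while the following leftward leg gains at most $2/\Lambda$. This proves the claim.

Before the last step of a leg, $|w|$ only decreases. Hence every iterate has $|w|\le3+6/\Lambda\le4$. Every step therefore has $\alpha\le8\beta$ and raises $\xi$ by at most $16\beta$. Thus $\xi\le T$ throughout, which completes the induction.

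The rule produces these same iterates on the final function. At each of them $|g|\ge|\partial f/\partial t|\ge\varepsilon$. So $N>T/(16\beta)=D/(32\varepsilon\beta)$, which is the required bound. ∎

**Theorem 5.4** There is an absolute constant $c>0$ with the following property. For all $n\ge5$, $0\le K\le\infty$ and $LD\ge8\varepsilon^2$,

$$cN^*\ \le\ \inf_{\text{ray rules}}\ \sup\ N\ \le\ 34N^*,$$

where the supremum is over the unconstrained problems in $\mathcal F(L,K,D)$ with $n$ variables.

**Proof** The upper bound is Theorem 4.4. For the lower bound, put

$$X=\frac{n^{1/2}LD}{\varepsilon^2},\qquad Y=\frac{nLD}{\varepsilon^2},\qquad Z=\frac{n^{3/4}K^{1/2}D}{\varepsilon^{3/2}}.$$

In Theorem 5.1 we have $|x^{(k)}|\ge1/2$ for all $k\le\kappa\sqrt{n-1}/256$. By Proposition 2.3, every rule thus has

$$N>\frac{\sqrt{n-1}\,LD}{1024\,\varepsilon^2}$$

on a problem in $\mathcal F(L,0,D)\subset\mathcal F(L,K,D)$. This is at least an absolute multiple of $X$. If $K>0$, Lemma 5.3 gives a problem with $N\ge c'\min\{Y,Z\}$; if $K=0$, this minimum is zero. The result follows from

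$$N^*=\min\{Y,X+Z\}\le2\max\big\{X,\min\{Y,Z\}\big\}.\qquad∎$$

The functions in Lemma 5.3 depend on the rule and need not be convex. We do not know whether the term $Z$ is also necessary for randomized rules, or for convex objectives. Theorems 5.1 and 5.2 use fixed convex problems and apply to randomized rules as they stand.

## REFERENCES

1. Griffith, R.E., and Stewart, R.A., "A Nonlinear Programming Technique for the Optimization of Continuous Processing Systems," Management Science, Vol. 7 (1961), pp. 379–392.
2. Zhang, J., "A Successive Linear Programming Method and Its Convergence on Nonlinear Problems," Research Report CCS 450, Center for Cybernetic Studies, The University of Texas at Austin, 1983.
3. Zhang, J., Kim, N.-H., and Lasdon, L., "An Improved Successive Linear Programming Algorithm," Management Science, Vol. 31 (1985), pp. 1312–1331.
4. Zhang, J., "Superlinear Convergence of a Trust Region-Type Successive Linear Programming Method," Journal of Optimization Theory and Applications, Vol. 61 (1989), pp. 295–310.
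5. Cartis, C., Gould, N.I.M., and Toint, Ph.L., "On the Evaluation Complexity of Composite Function Minimization with Applications to Nonconvex Nonlinear Programming," SIAM Journal on Optimization, Vol. 21 (2011), pp. 1721–1739.
6. Boyd, S., and Vandenberghe, L., Convex Optimization (Cambridge University Press, 2004), §9.4.
7. Karimi, H., Nutini, J., and Schmidt, M., "Linear Convergence of Gradient and Proximal-Gradient Methods under the Polyak–Łojasiewicz Condition," Proceedings of ECML PKDD, 2016.
8. Balles, L., Pedregosa, F., and Le Roux, N., "The Geometry of Sign Gradient Descent," arXiv:2002.08056, 2020.
9. Cartis, C., Gould, N.I.M., and Toint, Ph.L., "On the Complexity of Steepest Descent, Newton's and Regularized Newton's Methods for Nonconvex Unconstrained Optimization Problems," SIAM Journal on Optimization, Vol. 20 (2010), pp. 2833–2852.
10. Carmon, Y., Duchi, J.C., Hinder, O., and Sidford, A., "Lower Bounds for Finding Stationary Points I," Mathematical Programming, Vol. 184 (2020), pp. 71–120.
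11. Guzmán, C., and Nemirovski, A., "On Lower Complexity Bounds for Large-Scale Smooth Convex Optimization," Journal of Complexity, Vol. 31 (2015), pp. 1–14.
12. Grimmer, B., and Liu, N., "Lower Bounds for Linear Minimization Oracle Methods Optimizing over Strongly Convex Sets," arXiv:2602.22608, 2026.
13. Young, D., "Iterative Methods for Solving Partial Difference Equations of Elliptic Type," Transactions of the American Mathematical Society, Vol. 76 (1954), pp. 92–111.
14. Raydan, M., and Svaiter, B.F., "Relaxed Steepest Descent and Cauchy–Barzilai–Borwein Method," Computational Optimization and Applications, Vol. 21 (2002), pp. 155–167.
15. Grover, L.K., "A Fast Quantum Mechanical Algorithm for Database Search," Proceedings of the 28th ACM Symposium on Theory of Computing (1996), pp. 212–219.
16. Goles-Chacc, E., Fogelman-Soulié, F., and Pellegrin, D., "Decreasing Energy Functions as a Tool for Studying Threshold Networks," Discrete Applied Mathematics, Vol. 12 (1985), pp. 261–277.
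17. Marumo, N., and Takeda, A., "Parameter-Free Accelerated Gradient Descent for Nonconvex Minimization," SIAM Journal on Optimization, Vol. 34 (2024).
18. Nemirovski, A.S., and Yudin, D.B., Problem Complexity and Method Efficiency in Optimization (Wiley, 1983).
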